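\documentclass[journal]{IEEEtran}
\usepackage{amssymb,amsmath}
\usepackage{cite}
\newcommand{\eps}{\varepsilon}
\newcommand{\inc}{\mathsf{inc}}
\newcommand{\dec}{\mathsf{dec}}
\newcommand{\zero}{\mathsf{zero}}
\newcommand{\fin}{\mathsf{end}}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defn}[thm]{Definition}

\begin{document}
\title{Simpler Proofs for Critical Observability of Automata and Petri~Nets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  A partially observed system is critically observable if the observation always tells whether its current state is critical. Masopust proved that, for an explicitly listed set of critical states, deciding this property is (i) NL-complete for finite automata, (ii) PSPACE-complete for networks of finite automata, and (iii) decidable and equivalent to non-reachability for labeled Petri nets, where one may list the complement instead. He also proved it undecidable for labeled Petri nets if the critical markings are described by the reachability set of another net. We give simpler proofs of these results. All lower bounds for automata come from a single construction. A three-step program replaces Yen's path logic in the decidability proof. A short count of tokens replaces the undecidability of reachability-set inclusion, and shows that the problem is undecidable even if the critical markings are defined by one fixed quadratic inequality on two places.
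\end{abstract}

\section{Introduction}
  An operator of a safety-critical system seldom sees all its events, and hence seldom knows its exact state. It is often enough to know whether the state is dangerous. {\em Critical observability\/} requires that this one bit can always be recovered from the observation. The notion is due to De Santis et al.~\cite{DeSantis}, and its version for finite automata and their networks is due to Pola et al.~\cite{Pola}. Masopust~\cite{Masopust} classified the complexity of its verification for automata, networks, and labeled Petri nets. Cong et al.\ later developed verification methods for Petri nets based on integer linear programming~\cite{Cong22} and on basis markings~\cite{Cong23}.

  For Petri nets, the proofs of~\cite{Masopust} depend on two substantial theorems in addition to the decidability of reachability. The first reduces satisfiability of Yen's path logic to reachability~\cite{Yen,Atig}. The second, due to Rabin and Hack~\cite{Hack}, is the undecidability of inclusion between reachability sets. We reprove all theorems and corollaries of~\cite{Masopust} without using either. Our contributions are the following.

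  For automata, with the critical states given as a list, we derive the five lower bounds of~\cite{Masopust} from one lemma. The gain here is economy rather than a new idea: the lemma is Masopust's PSPACE-hardness construction, which turns out to cover the other cases too. The upper bounds use the usual twin plant~\cite{Jiang,Yoo,Cabasino}, which we treat once for all models.

  For labeled Petri nets with a finite or co-finite critical set, given by a finite list, we reduce the problem directly to non-reachability in polynomial time. The only obstacle is to test that a marking is {\em not\/} on the list. We keep one copy of the marking for each entry, so that each inequality can be tested destructively. The converse reduction leaves the net as it is.

  Finally, we prove undecidability from the halting problem, both for critical sets given as reachability sets and for the critical set defined by a fixed quadratic inequality. Two ideas in this proof come from earlier work. Jan\v{c}ar~\cite{Jancar} replaced Hilbert's tenth problem in the Rabin--Hack theorem by a comparison of two almost identical nets that weakly simulate a counter machine, and we follow that plan. Certifying zero tests by counting token moves is the idea behind the multiplication triples of Czerwi\'nski et al.~\cite{CLLLM}, see also Lasota~\cite{Lasota}, and the quadratic pairs of Czerwi\'nski and Orlikowski~\cite{CO22}. In our version, the number of tokens grows by one per step and the final comparison is left to the critical set. Thus no triple or pair has to be generated in advance, and no history of the run has to be encoded.

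\section{Preliminaries and Definitions}
  A {\em system\/} consists of a possibly infinite set of states, a nonempty set $I$ of initial states, and steps between states. Every step is labeled by a letter or by the empty word $\eps$. A {\em run\/} is a finite sequence of consecutive steps starting in $I$, and its {\em observation\/} is the concatenation of their labels. The {\em estimate\/} of a word $w$ is the set of the last states of all runs with observation $w$.

  \begin{defn}\label{def}
    A system is {\em critically observable\/} with respect to a set $C$ of critical states if no estimate contains both a state in $C$ and a state outside $C$.
  \end{defn}

  The property is unchanged if $C$ is complemented or is modified on unreachable states. For the models below, it coincides with Definitions~1 and~8 of~\cite{Masopust}.

  We need one lemma for the upper bounds and one for the lower bounds. The {\em pair graph\/} of a system has an edge from $(x,y)$ to $(x',y')$ if there are equally labeled steps from $x$ to $x'$ and from $y$ to $y'$, where staying in a state counts as a step labeled by $\eps$.

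  \begin{lem}\label{pairs}
    States $x$ and $y$ lie in a common estimate iff $(x,y)$ is reachable from $I\times I$ in the pair graph.
  \end{lem}
  \begin{IEEEproof}
    A path from $I\times I$ projects to two runs with the same observation. Conversely, two runs with the same observation can be padded with stationary steps until their sequences of labels coincide, and then they form a path.
  \end{IEEEproof}

  \begin{lem}\label{anchor}
    If every nonempty estimate contains a state outside $C$, then the system is critically observable iff no state of $C$ is reachable.
  \end{lem}
  \begin{IEEEproof}
    An estimate then violates Definition~\ref{def} iff it meets $C$, and the union of all estimates is the set of reachable states.
  \end{IEEEproof}

  For complexity classes and reductions we refer to~\cite{AB}. Our proofs use only the following external facts.
  \begin{itemize}
    \item Reachability in directed graphs is NL-complete~\cite{AB}, NL${}={}$coNL~\cite{Immerman,Szelepcsenyi}, and NPSPACE${}={}$PSPACE~\cite{Savitch}.
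    \item Deciding whether a list of deterministic finite automata accepts no common word is PSPACE-hard over a binary alphabet~\cite{Kozen} and coNP-hard over a unary alphabet~\cite{SM}.
    \item It is decidable whether a given marking is reachable in a given Petri net~\cite{Mayr}.
    \item It is undecidable whether a deterministic two-counter machine halts when started with zero counters~\cite{Minsky}.
  \end{itemize}
  Neither NL${}={}$coNL nor the decidability of Petri net reachability can be avoided: by the hardness reductions below, they follow from Theorems~\ref{nl} and~\ref{finite}, respectively.

\section{Critical Observability for Automata}
  A {\em nondeterministic finite automaton\/} (NFA) $G=(Q,\Sigma,\delta,I,F)$ has states $Q$, events $\Sigma$, a transition function $\delta\colon Q\times\Sigma\to 2^Q$, initial states $I\neq\emptyset$, and marked states $F$. We write $L_m(G)$ for the set of words leading from $I$ to $F$. It is a DFA if $|I|=1$ and $|\delta(q,a)|\le 1$ for all $q$ and $a$. Each event is either observable or unobservable. A transition under $a$ is a step labeled by $a$ in the former case and by $\eps$ in the latter.

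  A {\em network\/} of NFAs $G_1,\ldots,G_n$ stands for their parallel composition. Its states are the $n$-tuples of states, and its initial states are the tuples of initial states. Under an event $a$, all components having $a$ in their alphabet take an $a$-transition, and the others stay where they are.

  In this section, $C$ is given as a list. For networks, the upper bounds hold for any representation with a polynomial-time membership test.

  All lower bounds use the following construction. Let $A_1,\ldots,A_n$ be NFAs over a common alphabet $\Gamma$ of observable events, and let $e$ be either an event of $\Gamma$ or a new unobservable event. Direct all missing $\Gamma$-transitions of $A_i$ to a new unmarked sink with loops under $\Gamma$. Then add a state $s_i$ with no outgoing transitions, and an $e$-transition from every marked state to $s_i$. Let $G_i$ be the resulting automaton over $\Gamma\cup\{e\}$. The construction takes logarithmic space, and it preserves determinism if $e$ is new.

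  \begin{lem}\label{gadget}
    The network $G_1,\ldots,G_n$ is critically observable with respect to $\{(s_1,\ldots,s_n)\}$ iff $\bigcap_{i=1}^n L_m(A_i)=\emptyset$.
  \end{lem}
  \begin{IEEEproof}
    Every word over $\Gamma$ can be read without entering any $s_i$, and hence Lemma~\ref{anchor} applies. All events are shared and no transition leaves $s_i$. Therefore $(s_1,\ldots,s_n)$ is reachable iff a tuple of marked states is, that is, iff the automata $A_i$ accept a common word.
  \end{IEEEproof}

\subsection{Single NFA Models}
  The first theorem covers Theorem~3 and Corollary~4 of~\cite{Masopust}.

  \begin{thm}\label{nl}
    Critical observability of NFAs is NL-complete. With one critical state, it is NL-hard both for fully observed unary NFAs and for DFAs with one unobservable event.
  \end{thm}
  \begin{IEEEproof}
    By Lemma~\ref{pairs}, a violation is witnessed by a path in the pair graph from $I\times I$ to a pair $(x,y)$ with $x\in C$ and $y\notin C$. Guessing the path edge by edge takes logarithmic space, and hence the problem is in coNL${}={}$NL.

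    For hardness, regard a directed graph with a source and a target as an automaton $A_1$ whose initial state is the source and whose marked state is the target. Its language is empty iff the target is unreachable, which is NL-hard to decide. Apply Lemma~\ref{gadget} with $n=1$. For unary NFAs, label all edges by $a$ and take $e=a$. For DFAs, give each edge its own event and take $e$ new.
  \end{IEEEproof}

\subsection{Networks of Automata Models}
  The next two theorems cover Theorem~5, Corollary~6, and Theorem~7 of~\cite{Masopust}.

  \begin{thm}\label{pspace}
    Critical observability of networks of NFAs is PSPACE-complete. With one critical state, it is PSPACE-hard both for networks of fully observed binary NFAs and for networks of DFAs with two observable events and one unobservable event.
  \end{thm}
  \begin{IEEEproof}
    The search of Theorem~\ref{nl} now stores pairs of $n$-tuples and checks each step componentwise. It runs in nondeterministic polynomial space, and hence the problem is in PSPACE. For hardness, apply Lemma~\ref{gadget} to DFAs over $\{0,1\}$, with $e=1$ in the first case and with $e$ new in the second.
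  \end{IEEEproof}

  \begin{thm}\label{conp}
    Critical observability of networks of unary NFAs is coNP-complete.
  \end{thm}
  \begin{IEEEproof}
    Let $Q$ be the set of states of the network. A shortest witnessing path in the pair graph has fewer than $|Q|^2$ edges. Guess its last pair $(x,y)$ and, for each event $a$, the numbers $m_a,m'_a<|Q|^2$ of its occurrences in the two runs. These numbers have polynomially many bits. Check that $x\in C$, that $y\notin C$, and that $m_a=m'_a$ for every observable $a$. For each component $G_i$, with alphabet $\{a\}$, check by repeated squaring of its Boolean transition matrix that $x_i$ and $y_i$ are reachable in exactly $m_a$ and $m'_a$ steps, respectively. If all checks succeed, then the words $\prod_a a^{m_a}$ and $\prod_a a^{m'_a}$, with the events in the same order, have the same observation and lead to $x$ and $y$. Thus the complement of the problem is in NP.

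    For hardness, apply Lemma~\ref{gadget} to DFAs over $\{a\}$ with $e=a$.
  \end{IEEEproof}

\section{Critical Observability for Petri Nets}
  A {\em labeled Petri net\/} $G$ has finite sets $P$ of places and $T$ of transitions, an initial marking $M_0\in\mathbb{N}^P$, and, for each $t\in T$, vectors $Pre(t),Post(t)\in\mathbb{N}^P$ and a label $\ell(t)$, which is a letter or $\eps$. As a system, its states are the markings $M\in\mathbb{N}^P$. If $M\ge Pre(t)$, then firing $t$ is a step labeled by $\ell(t)$ from $M$ to $M-Pre(t)+Post(t)$. We write $R(G)$ for the set of reachable markings, and $\lambda$ for a dummy transition with no arcs and with $\ell(\lambda)=\eps$.

  As is customary, we describe nets by nondeterministic programs. Each program point is a {\em control place}, and these places together hold one token. Each action is a transition that removes and adds the stated tokens and moves the control token. An action is blocked if the tokens it removes are missing. ``Repeat'' means any number of times, possibly zero.

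\subsection{Results}
  A finite critical set is given by the list of its elements. A co-finite one is given by a finite list $F$ such that a reachable marking is critical iff it is not in $F$. This includes both $F=\mathbb{N}^P\setminus C$ and $F=R(G)\setminus C$. The following is Theorem~10 of~\cite{Masopust} together with its co-finite version.

  \begin{thm}\label{finite}
    For finite or co-finite critical sets given by lists, critical observability of labeled Petri nets is equivalent to Petri net non-reachability under polynomial-time many-one reductions. In particular, it is decidable.
  \end{thm}
  \begin{IEEEproof}
    A co-finite $C$ can be replaced by $F$, and the case $C=\emptyset$ is trivial, so let $C$ be finite and nonempty. Take disjoint copies $X$ and $Z_c$, $c\in C$, of the places of $G$, each initially marked by $M_0$, and run the following program.
    \begin{enumerate}
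      \item Repeat: choose $s,t\in T\cup\{\lambda\}$ with $\ell(s)=\ell(t)$, and fire $s$ in $X$ and $t$ in every $Z_c$.
      \item Choose a marking in $C$ and subtract it from $X$.
      \item For each $c\in C$ in turn, choose a place $p$ of $Z_c$ and $d\in\{-1,1\}$, and add $d$ to $p$. Then repeat: add $d$ to $p$, or add $\pm1$ to another place of $Z_c$.
    \end{enumerate}
    In the target marking, the program has finished, $X$ is empty, and every $Z_c$ holds $c$. The net is constructible in polynomial time.

    By Lemma~\ref{pairs}, the possible outcomes of Step~1 are exactly those in which $X$ holds $M$ and every $Z_c$ holds $M'$, for some $M$ and $M'$ in a common estimate. Step~2 can empty $X$ iff $M\in C$. Step~3 can turn $M'$ into $c$ iff they differ in some place $p$, so it can do this for all $c$ iff $M'\notin C$. Hence the target is reachable iff $G$ is not critically observable.

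    Conversely, consider a net and a target $M$. We may assume that $M\neq M_0$, since otherwise the instance can be replaced by a fixed positive one with this property. Label all transitions by $\eps$. The only nonempty estimate contains $M_0$. By Lemma~\ref{anchor}, the net is critically observable with respect to $\{M\}$, or to its complement, iff $M$ is unreachable.
  \end{IEEEproof}

  Reachability is now known to be Ackermann-complete~\cite{LS,CO21,Leroux}, and so the same holds for the problem of Theorem~\ref{finite}.

  We turn to undecidability, which is Theorem~11 of~\cite{Masopust}. The critical set in its proof is described by the reachability set of a second net, which corresponds to the first case below.

  \begin{thm}\label{undec}
    Critical observability of labeled Petri nets is undecidable if the critical set is given as the reachability set of a second net on the same places. It is also undecidable if the critical set is
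    \[
      D=\{M\mid M(y)\le \Delta(M(r))\},\qquad \Delta(m)=\tfrac{m(m+1)}{2},
    \]
    where $y$ and $r$ are two distinguished places.
  \end{thm}
  \begin{IEEEproof}
    Let $K$ be a deterministic two-counter machine started with zero counters. Its halting state $h$ has no outgoing edge. Every other state has, for some $i\in\{1,2\}$, either one outgoing edge $\inc_i$, or two outgoing edges $\dec_i$ and $\zero_i$, taken when counter $i$ is positive and zero, respectively.

    We construct a net $H$ with initially empty places $r$, $y$, and $x_j,x'_j$ for $j=0,1,2$. A token on $x_j$ or $x'_j$ has {\em color\/} $j$. The states of $K$ are among the control places, and the control starts in the initial state of $K$. From a state of $K$, the net may choose any outgoing edge and pass to its target by the following {\em round}.
    \begin{enumerate}
      \item Add a token to both $r$ and $x_0$. For $\inc_i$, move a token from $x_0$ to $x_i$. For $\dec_i$, move one from $x_i$ to $x_0$.
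      \item Repeat: move a token from some $x_j$ to $x'_j$ and add a token to $y$. For $\zero_i$, the choice $j=i$ is not offered.
      \item Repeat: move a token from some $x'_j$ back to $x_j$.
    \end{enumerate}
    From every state of $K$, the net may also pass to a control place $\fin$. It stays there, and may repeatedly remove a token from $y$ or move a token between any two of the six colored places.

    Let $G$ be $H$ with one {\em extra\/} transition, which passes from $h$ to $\fin$ and adds a token to $y$. Label all transitions by $\eps$.

    In round $m$ there are $m$ colored tokens, and Step~2 moves each of them at most once. So round $m$ adds at most $m$ to $y$, and $R(H)\subseteq D$. Moreover:
    \begin{quote}
      $(*)$ The net can complete $m$ rounds in state $q$ with $y=\Delta(m)$ iff $K$ is in state $q$ after $m$ steps.
    \end{quote}
    Indeed, the number of tokens of color $i\in\{1,2\}$ is the number of $\inc_i$ rounds minus the number of $\dec_i$ rounds so far, and it is never negative. If $y=\Delta(m)$, then every execution of Step~2 moved all colored tokens, and hence there was no token of color $i$ in any $\zero_i$ round. The chosen edges thus form a computation of $K$. Conversely, the net attains $\Delta(m)$ by following $K$ and repeating Steps~2 and~3 as long as possible.

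    If $K$ halts after $m$ steps, then by $(*)$ the extra transition yields a marking with $r=m$ and $y=\Delta(m)+1$. Hence $R(G)\not\subseteq D$.

    If $K$ does not halt, then $R(G)\subseteq R(H)$. To see this, consider a run of $G$ that uses the extra transition after $m$ rounds. By $(*)$, we had $y<\Delta(m)$ just before. The run therefore ends in $\fin$ with $r=m$, with $m$ colored tokens, and with $y\le\Delta(m)$. The net $H$ reaches every such marking: it follows $K$ for $m$ rounds with $y=\Delta(m)$, passes to $\fin$, lowers $y$, and redistributes the colored tokens.

    For both $C=R(H)$ and $C=D$, we have shown that $R(G)\subseteq C$ iff $K$ does not halt. The initial marking lies in $C$ and in the only nonempty estimate. By Lemma~\ref{anchor}, applied to the complement of $C$, the net $G$ is critically observable iff $K$ does not halt.
  \end{IEEEproof}

  We close with three remarks. First, the proof above includes a proof of the Rabin--Hack theorem. If that theorem is quoted, as in~\cite{Masopust}, then the first case needs no construction at all. Given nets $A$ and $B$, test whether the initial marking of $A$ is in $R(B)$. If it is not, then $R(A)\not\subseteq R(B)$. If it is, then $R(A)\subseteq R(B)$ iff $A$, with all labels $\eps$, is critically observable with respect to $R(B)$.

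  Second, the lower bounds for Petri nets do not depend on unobservable transitions. One may label the transitions arbitrarily and add, for each letter, a transition with that label and no arcs. Then $M_0$ lies in every estimate, and Lemma~\ref{anchor} applies as before.

  Third, the list in Theorem~\ref{finite} cannot be replaced by a mere promise of co-finiteness. In the proof of Theorem~\ref{undec}, the set $R(G)\setminus D$ is always finite, because by $(*)$ the value of $r$ in each of its markings is the halting time of $K$, and this value bounds the contents of all places.

\end{document}
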